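# An $n^{1/2-o(1)}$ Iteration Lower Bound for Kernel-Function and Other Symmetric Interior-Point Methods in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, El ghami and Roos asked whether some kernel function gives a large-update primal-dual interior-point method an iteration bound equal to, or better than, $O(\sqrt n\log\frac n\varepsilon)$. We show that the exponent $\frac12$ cannot be lowered, either by a kernel function or by any method in a much larger class. A method in this class starts from the all-one vector and the projection onto the null space of the constraint matrix, and works in rounds. In one round it may apply arbitrary functions entry by entry to the matrices found so far, and then do any amount of matrix algebra. A Newton step takes one round and leverage scores take two. These operations treat the variables symmetrically, so random sampling of coordinates, for example, is not covered.

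For fixed $\gamma\in(0,\frac12)$, $\theta\in(0,1)$ and all large $n$, we construct a problem with $n$ variables and a perfectly centered starting point on which $n^{1/2-\gamma}$ rounds cannot produce a feasible pair whose duality gap is below $1-\theta$ times the initial gap. The functions and step sizes may be chosen with knowledge of the optimal solution. The iterates need not stay near the central path, and no complexity-theoretic hypothesis is used. Since $O(\sqrt n)$ rounds suffice, the bound is tight up to a factor $n^{o(1)}$.

**Keywords:** Linear optimization, interior-point method, kernel function, iteration lower bound, Weisfeiler–Leman refinement.

**AMS Subject Classification:** 90C05, 90C51, 68Q17

## 1 Introduction

Since the work of Renegar [21], interior-point methods (IPMs) have been able to reduce the duality gap of a linear optimization (LO) problem with $n$ inequalities by a constant factor in $O(\sqrt n)$ iterations. Many search directions have been proposed since then. Peng, Roos and Terlaky [19] replaced the logarithmic barrier by self-regular barriers. Bai, El ghami and Roos [4] observed that every strictly convex function minimized at the all-one vector determines a primal-dual method, and analyzed the methods given by their *eligible* kernel functions. Both papers obtain the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates. The authors of [4] close by asking for a kernel function whose bound equals or improves on $O(\sqrt n\log\frac n\varepsilon)$, or for a proof that none exists.

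Later work has not lowered the exponent for general problems. Ai and Zhang [1] reached $O(\sqrt n\log\frac n\varepsilon)$ in a wide neighborhood. Lee and Sidford [16] used weights computed from leverage scores to replace $n$ by the rank of the constraint matrix, up to logarithmic factors. The recent method of Jiang, Kyng and Zöcklein [15] has only $O(\log\frac n\varepsilon)$ outer iterations, but recenters by a long sequence of randomized coordinate steps.

The published lower bounds leave much room for a better direction. Todd and Ye [24] showed that a class of long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. The redundant Klee–Minty cubes of Deza, Nematollahi and Terlaky [8] give $\sqrt n$ up to logarithmic factors, for methods that follow the central path closely. The exponential bounds of [2, 3] also assume a neighborhood of a central path, and concern enormous reductions of the gap. Lower bounds for parallel convex optimization, such as [6], hide the problem behind an oracle, whereas an IPM has the whole matrix.

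The shape of the central path alone cannot settle the question for large updates. On the segment from the $\mu$-center to the $\mu/2$-center all products $x_is_i$ are at least $\mu/2$, because $\sqrt{x_is_i}$ is concave. So a single straight step in a wide neighborhood always halves the gap. A lower bound has to show that such a step is hard to *find*.

Our starting point is the assumption in [4] that all coordinates share the same kernel function. Whatever that function is, the method cannot treat two variables differently until its own computations have told them apart. We show that telling the right variables apart can take $n^{1/2-o(1)}$ iterations.

To this end we define a *round*, which consists of arbitrary entrywise functions followed by arbitrary matrix algebra. For fixed $\gamma$ and $\theta$ and all large $n$, we give a problem on which no feasible pair obtainable in $n^{1/2-\gamma}$ rounds has a gap below $1-\theta$ times the initial gap (Theorem 6.2). One problem serves for all kernel functions, barrier updates and step sizes. It also serves for methods that use correctors, the full scaled projection matrix, or exact leverage scores. Thus, up to a factor $n^{o(1)}$, the "better than" part of the question in [4] has a negative answer. We do not decide logarithmic factors. Methods that break the symmetry among the variables are covered only if they single out few of them (Theorem 6.1).

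The proof constructs two problems. In one the starting point is almost primal optimal, and in the other it is almost dual optimal. A computation with few rounds finds the same objective values in both, and so it can make almost no progress in either.

Several ingredients come from elsewhere.

- Our rounds correspond to the walk refinement of [17], a version of the Weisfeiler–Leman procedure. The expressions of Section 2.3 are essentially the tensor language of [11].
- Pairs of structures that differ by a hidden shift go back to Cai, Fürer and Immerman [7], and were used to bound numbers of rounds in [10, 5]. The induction in Section 5 is Hella's bijection argument [14].
- Color refinement was connected to LO in [13], and message passing to IPMs in [20].
- Our problems are local relaxations in the manner of Sherali and Adams [23]. The use of polynomial fingerprints to keep errors from compounding is familiar from [9, 12].

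The main work here is to make the optimal values differ by almost the whole initial gap, while using only $T^{2+o(1)}$ variables to resist $T$ rounds.

Section 2 defines the class of methods. Section 3 supplies a fingerprint whose properties have local proofs. In Section 4 we construct the two problems and estimate their optimal values, and in Section 5 we show that they are hard to distinguish. The iteration bounds follow in Section 6, and Section 7 lists some open questions.

We write $e$ for the all-one vector and $xs$ for the coordinatewise product of $x$ and $s$. The indicator of a condition is $\mathbf 1[\cdot]$, the Moore–Penrose inverse of $M$ is $M^+$, and $\operatorname{wt}(z)$ is the number of nonzero coordinates of $z$. A *form* is a linear function from a vector space to its field.

## 2 Preliminaries

### 2.1 The problem and its projection matrix

We consider the dual pair

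$$\min\{e^Tx : Ax=Ae,\ x\ge0\},\qquad \max\{(Ae)^Ty : A^Ty+s=e,\ s\ge 0\},\tag{1}$$

where $A$ has $n$ columns and full row rank. The point $x=s=e$, $y=0$ is the $\mu$-center for $\mu=1$, and its duality gap is $n$. Up to a shift of $y$, this is the setting of [4].

Let $P$ be the orthogonal projection onto the null space of $A$. A pair $(x,s)$ is *feasible* if

$$x\ge0,\quad s\ge 0,\quad (I-P)(x-e)=0,\quad P(s-e)=0.\tag{2}$$

Then $x-e$ and $s-e$ are orthogonal, so the duality gap is

$$x^Ts=e^Tx+e^Ts-n.\tag{3}$$

### 2.2 A wide class of methods

An *entrywise function* of $n\times n$ matrices $M_1,\dots,M_m$ is a matrix with entries $\phi((M_1)_{ij},\dots,(M_m)_{ij})$, where $\phi:\mathbb R^m\to\mathbb R$ is any function. Coordinatewise functions of vectors are defined likewise.

**Definition 2.1** Let $\mathcal M_0$ be the real matrix algebra generated by $I$, $ee^T$ and $P$. Let $\mathcal M_{r+1}$ be the algebra generated by all entrywise functions of matrices in $\mathcal M_r$. A vector is *available after $r$ rounds* if it equals $Me$ for some $M\in\mathcal M_r$.

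The functions $\phi$ need not be continuous or computable. They, and the coefficients of linear combinations, may depend on the problem in any way. In particular, every line search and every search over combinations of available directions is free.

**Lemma 2.2** *Each $\mathcal M_r$ is closed under transposition and Moore–Penrose inversion. Let $f>0$, $g>0$ and $h$ be coordinatewise functions of vectors available after $r$ rounds.*

*(i) The vectors $\Delta x$ and $\Delta s$ determined by*

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad f\Delta x+g\Delta s=h\tag{4}$$

*are available after $r+1$ rounds.*

*(ii) The orthogonal projection onto the null space of $A\operatorname{diag}(f)$ lies in $\mathcal M_{r+1}$. Its diagonal part and its entrywise square lie in $\mathcal M_{r+2}$.*

**Proof:** Closure under transposition follows by induction. Moreover $M^+=\pi(M^TM)M^T$ for a suitable polynomial $\pi$.

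If $z=Me$ with $M\in\mathcal M_r$, then $ze^T\in\mathcal M_r$. The diagonal matrices of $f$, $g$ and $h$ are entrywise functions of $I$ and such matrices $ze^T$, so they lie in $\mathcal M_{r+1}$. Hence so does
$$B=\operatorname{diag}(f)P+\operatorname{diag}(g)(I-P).$$
If $Bz=0$, then $0=(Pz)^T(I-P)z=-\sum_i (f_i/g_i)(Pz)_i^2$. This gives $Pz=0$ and then $z=0$. So $B$ is invertible, and
$$\Delta x=PB^{-1}\operatorname{diag}(h)e,\qquad \Delta s=(I-P)B^{-1}\operatorname{diag}(h)e.$$
This proves (i). The projection in (ii) equals $CC^+$ with $C=\operatorname{diag}(f)^{-1}P$, and the other two matrices are entrywise functions of it and $I$. □

Thus each system of type (4), such as the predictor or the corrector system of Mehrotra [18], costs one round. The leverage scores used in [16], and the matrices that enter the Hessian of the volumetric barrier [25], cost two rounds when computed exactly.

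### 2.3 Expressions

We prove the lower bound in a more general model. Fix $k\ge3$ symbols $i_1,\dots,i_k$, which range over $\{1,\dots,n\}$.

**Definition 2.3** *Expressions of order $k$* over a matrix $B$ and a vector $b$, and their *depths*, are given by three rules.

1. For symbols $i,j$, not necessarily distinct, $B_{ij}$, $I_{ij}$ and $b_i$ are expressions of depth $0$.
2. If $E_1,\dots,E_m$ are expressions and $\phi:\mathbb R^m\to\mathbb R$ is any function, then $\phi(E_1,\dots,E_m)$ is an expression. Its depth is the largest depth of its arguments.
3. If $E$ is an expression and $i$ is a symbol, then $\sum_{i=1}^nE$ is an expression in which $i$ is not free. Its depth is one more than that of $E$.

Symbols may be reused. An expression with no, one or two free symbols defines a scalar, a vector or a matrix.

Permuting the symbols throughout an expression preserves its depth. So a matrix product can be formed with three symbols and one summation, and a product of $m$ matrices adds at most $\lceil\log_2m\rceil$ to the depth.

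For $k>3$ the spare symbols can index $n^{k-3}$ computations that run side by side and are then combined. The vector $b$ will be sparse. It lets a method single out some variables at will, for instance to break ties.

**Lemma 2.4** *A vector available after $r$ rounds is defined over $(P,0)$ by an expression of order $3$ and depth at most $(r+1)\lceil2\log_2n\rceil+1$.*

**Proof:** Take a set of generators containing $I$. The span of the products of $m$ generators grows strictly with $m$ until it is the whole generated algebra. So products of $n^2$ generators suffice, and passing to the algebra adds at most $\lceil 2\log_2 n\rceil$ to the depth. Entrywise functions add nothing, and multiplication by $e$ adds one. □

## 3 A fingerprint with local proofs

Let $\mathcal F$ be a list of forms on a finite vector space. For real functions $g,g'$ on this space we write
$$g\preceq_m g'$$
if $g'-g$ is a sum of nonnegative functions, each determined by the values of at most $m$ forms in $\mathcal F$. Such relations can be added, chained and multiplied by nonnegative constants, and they persist when $m$ grows. Furthermore,
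$$g\preceq_m g'\ \text{ and }\ 0\preceq_{m'}g''\quad\Longrightarrow\quad gg''\preceq_{m+m'}g'g''.$$

Let $p$ be a prime, $\mathbb F$ the field with $p$ elements, and $1\le K<d<p$. Put
$$W=Kd,\qquad q=p^d,\qquad \beta=(d/p)^{d-K}.$$
We read $z\in\mathbb F^W$ as the coefficients of a polynomial:
$$F_{z,j}(\xi)=\sum_{i=0}^{K-1}z_{ij}\xi^i,\qquad F_z(\xi,\eta)=\sum_{j=0}^{d-1}F_{z,j}(\xi)\,\eta^j.$$
The *code forms* of $z$ are the coordinates $z_{ij}$ and the values $F_{z,j}(m)$ and $F_z(m,\eta)$, for $1\le m\le d$ and $\eta\in\mathbb F$. There are $W+d^2+dp$ of them. For a *seed* $a\in\mathbb F^d$ define
$$H_a(z)=\big(F_z(1,a_1),\dots,F_z(d,a_d)\big),$$
and let
$$\kappa(z)=\frac1q\sum_{a\in\mathbb F^d}\mathbf 1[H_a(z)=0],\qquad \Lambda(z)=\kappa(z)^2,\qquad h(z)=\operatorname{wt}(z).$$
The function $\Lambda$ approximates $\mathbf 1[z=0]$. The next lemma shows that this can be proved by looking at $4d$ forms at a time, although $z$ has $Kd$ coordinates.

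**Lemma 3.1** *Assume $\beta^2\le\frac12$. With respect to the code forms:*

*(i) $0\preceq_d\mathbf 1[H_a=0]\preceq_d1$ and $0\preceq_{2d}\Lambda\preceq_{2d}1$;*

*(ii) $\mathbf 1[H_a\ne0]\preceq_d dh$ and $1-\Lambda\preceq_{2d}2dh$;*

*(iii) $\kappa h\preceq_{3d}\beta h$ and $\Lambda h\preceq_{4d}\beta^2h$;*

*(iv) $h\preceq_{4d}2W(1-\Lambda)$.*

**Proof:** (i) The first statement is clear. Averaging gives $0\preceq_d\kappa\preceq_d1$. Now use $\Lambda=\kappa^2$ and $1-\Lambda=(1-\kappa)(1+\kappa)$.

(ii) In each of the inequalities
$$\mathbf 1[H_a\ne0]\le\sum_m\mathbf 1[F_z(m,a_m)\ne0],$$
$$\mathbf 1[F_z(m,a_m)\ne0]\le\sum_j\mathbf 1[F_{z,j}(m)\ne0],\qquad \mathbf 1[F_{z,j}(m)\ne0]\le\sum_i\mathbf 1[z_{ij}\ne0],$$
both sides are determined by the at most $d$ forms on the right. Chaining them gives the first statement, and averaging gives $1-\kappa\preceq_d dh$. The second statement follows from $2(1-\kappa)-(1-\Lambda)=(1-\kappa)^2$.

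(iii) We have $\kappa=\kappa_1\cdots\kappa_d$, where
$$\kappa_m=\frac1p\sum_{\eta\in\mathbb F}\mathbf 1[F_z(m,\eta)=0],\qquad 0\preceq_1\kappa_m .$$
Each $\mathbf 1[z_{ij}\neq0]$, and hence $h$, is a sum of functions $\chi=\mathbf 1[F_{z,j}=F^*]$ with $F^*$ a nonzero polynomial of degree less than $K$. So it suffices to prove $\kappa\chi\preceq_{3d}\beta\chi$.

Put $c_m=d/p$ if $F^*(m)\ne0$, and $c_m=1$ otherwise. As $F^*$ has fewer than $K$ roots, $\prod_m c_m\le\beta$. If $\chi=1$ and $F^*(m)\ne0$, then $F_z(m,\cdot)$ is a nonzero polynomial of degree less than $d$, so $\kappa_m\le d/p$. Hence $\chi\,(c_m-\kappa_m)\ge0$ for every $m$. This function is determined by the $K$ coefficients of $F_{z,j}$ and the $d$ coefficients of $F_z(m,\cdot)$, which are code forms. The identity
$$\chi\Big(\prod_m c_m-\kappa\Big)=\sum_{m=1}^d\Big(\prod_{m'<m}c_{m'}\Big)\,\chi\,(c_m-\kappa_m)\prod_{m'>m}\kappa_{m'}$$
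now proves the first statement, since $K+2d-1\le3d$. Multiplying it by $\kappa$ gives $\Lambda h\preceq_{4d}\beta\kappa h\preceq_{3d}\beta^2h$.

(iv) Since $0\preceq_1h\preceq_1W$, we have $h=(1-\Lambda)h+\Lambda h\preceq_{4d}W(1-\Lambda)+\frac12h$. □

## 4 Two problems with different optimal values

### 4.1 A chain of bases arranged in a tree

Fix integers $k\ge3$ and $\ell\ge1$, and put

$$K=k(\ell+1)(\ell+5)^2,\qquad d=K(\ell+2)+1,\qquad w=k(\ell+5)^2d.\tag{5}$$

Then $W=Kd=(\ell+1)w$. In Sections 4 and 5 the prime $p$ is sufficiently large, and the constants in $O(\cdot)$ depend only on $k$ and $\ell$.

Take the complete $q$-ary tree of depth $\ell$, and number its nodes $0,1,\dots,T$ in depth-first preorder. Thus $q^\ell\le T<2q^\ell$. We write $\hat t$ for the parent of a node $t\neq0$. The $q$ children $t$ of each inner node are labeled by the $q$ seeds $a(t)\in\mathbb F^d$. We use two properties of the preorder:

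- the parent of $t+1$ lies on the path from the root to $t$, endpoints included;
- all nodes with numbers between $\hat t$ and $t$ lie in the subtree of $\hat t$.

Let $V=\mathbb F^w$, and let $G_1,\dots,G_T$ be invertible $w\times w$ matrices over $\mathbb F$. They will be chosen in Section 5. For $u\in V$ put
$$u_0=u,\qquad u_t=G_tu_{t-1},\qquad f(u)=\text{the first coordinate of }u_T.$$
The *stack* $z_t\in\mathbb F^W$ is the concatenation of the vectors $u_{t'}$ along the path from the root to $t$, padded with zeros. The *signature* $\Sigma_t$ is empty for $t=0$, and otherwise
$$\Sigma_t=\big(\Sigma_{\hat t},\,H_{a(t)}(z_{\hat t})\big).$$
All these objects are linear functions of $u$.

Our problems will encode the fact that $u=0$ implies $f(u)=0$, in such a way that it has to be passed along the chain step by step. A little accuracy is lost in each step. The signatures keep the total loss small. They are economical because each node uses just one sequence of seeds, namely its own address in the tree.

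### 4.2 Views

Let $I_t$ consist of the nodes on the path from the root to $t$, together with $t+1$ if $t<T$. The list $\mathcal F_t$ consists of

- the code forms of $z_{t'}$ for all $t'\in I_t$, regarded as forms on $V$;
- if $t<T$, the partial sums $\sum_{j\le m}(G_{t+1})_{ij}(u_t)_j$ for $1\le i,m\le w$.

It has $O(p)$ members. A *view* is a linear map $\lambda$ on $V$ of one of the following three kinds. Each view has a *support* $I(\lambda)$.

1. A view of node $t$ consists of $\Sigma_t$ and a sequence of $5d$ forms from $\mathcal F_t$, repetitions allowed. Its support is $I_t$.
2. An input view is $(H_a(z_0),H_{a'}(z_0))$ for two seeds $a,a'$. Its support is $\{0\}$.
3. The output view is $f$. Its support is $\{T\}$.

We take all these views. Views with different descriptions are counted separately, even if they coincide as maps. There are $O(q^{\ell+5})$ views. Each has at most $(\ell+5)d$ components and a support of size at most $\ell+2$. Hence the number $N$ of pairs $(\lambda,c)$ with $c\in\lambda(V)$ satisfies

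$$N=O(q^{2\ell+10}).\tag{6}$$

Splitting each stack into its blocks, we can write
$$\lambda=\sum_{t\in I(\lambda)}\lambda_t,\qquad \lambda_t(u)=C_{\lambda,t}\,u_t .$$
We call $\lambda_t$ the *part of $\lambda$ at time $t$*. The matrices $C_{\lambda,t}$ are read off from the description of $\lambda$. They do not depend on any $G_{t'}$ with $t'\notin I(\lambda)$.

### 4.3 The two problems

For a function $\rho:V\to\mathbb R$, which may take negative values, define $X(\rho)\in\mathbb R^N$ and a linear functional $\mathbb E_\rho$ by
$$X(\rho)_{\lambda,c}=|\lambda(V)|\sum_{u:\,\lambda(u)=c}\rho(u),\qquad \mathbb E_\rho[g]=\sum_{u\in V}\rho(u)g(u).$$
The uniform distribution is mapped to $e$. With
$$\mathcal L=\Big\{X(\rho):\sum_u\rho(u)=0\Big\},$$
the set $e+\mathcal L$ therefore consists of the vectors $X(\rho)$ with $\sum_u\rho(u)=1$. Each of these has coordinate sum $N$. We call $\rho$ *locally nonnegative* if $\sum_u\rho(u)=1$ and $X(\rho)\ge0$.

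Write $\Lambda_t=\Lambda(z_t)$ and $h_t=h(z_t)$. For $\sigma\in\{0,1\}$ define $g^\sigma\in\mathbb R^N$ by
$$g^\sigma_{\lambda,c}=\begin{cases}\mathbf 1[c=\sigma]/p&\text{for the output view,}\\[2pt] -\mathbf 1[c=0]/(q^2|\lambda(V)|)&\text{for an input view,}\\[2pt] 0&\text{otherwise.}\end{cases}$$
Then $(g^\sigma)^TX(\rho)=\mathbb E_\rho\big[\mathbf 1[f=\sigma]-\Lambda_0\big]$. The number $\bar g=(g^\sigma)^Te$ does not depend on $\sigma$. By Lemma 3.1(iii), $\Lambda_0\le\beta^2$ for $u\ne0$. So the uniform mean of $\Lambda_0$ is at most $\beta^2+p^{-w}\le1/p$, and $0\le\bar g\le1/p$.

Let $n>N$. *Problem $\sigma$* is (1), with $A$ any integer matrix of full row rank whose null space is the rational subspace
$$\mathcal N_\sigma=\big\{\big(z,\ ((g^\sigma)^Tz)\,e\big):z\in\mathcal L\big\}\subseteq\mathbb R^N\times\mathbb R^{n-N}.$$
Its primal feasible points are the vectors $x=(X(\rho),\omega e)$ with $\rho$ locally nonnegative and

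$$\omega=1-\bar g+\mathbb E_\rho\big[\mathbf 1[f=\sigma]-\Lambda_0\big]\ \ge\ 0.\tag{7}$$

The objective value of such a point is $N+(n-N)\omega$.

### 4.4 The loss along the chain

Fix a locally nonnegative $\rho$ and write $\mathbb E=\mathbb E_\rho$. A nonnegative function determined by a single view has nonnegative expectation. Hence, for every nonnegative function $Z$ of $\Sigma_t$,

$$g\preceq_{5d}g'\ \text{ with respect to }\mathcal F_t\quad\Longrightarrow\quad \mathbb E[Zg]\le\mathbb E[Zg'].\tag{8}$$

Every inequality between expectations below comes from (8). Lemma 3.1 applies, with respect to $\mathcal F_t$, to each stack $z_{t'}$ with $t'\in I_t$.

Put
$$Y_t=\mathbf 1[\Sigma_t=0],\qquad \Phi_t=\mathbb E[Y_t\Lambda_t],\qquad R_t=\mathbb E[Y_th_t].$$
Then $Y_0=1$, $R_t\ge0$ and $R_0\le w$. If $t'$ is on the path from the root to $t$, then $Y_{t'}-Y_t$ is a nonnegative function of $\Sigma_t$.

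The next two lemmas bound the decrease of $\Phi$ in terms of $R$, and $R$ in terms of the decrease of $\Phi$.

**Lemma 4.1** *With $C=3d(w+1)$, one has $\Phi_t-\Phi_{t+1}\le C\beta^2R_t$ for $0\le t<T$.*

**Proof:** We use (8) at node $t$. Let $t'$ be the parent of $t+1$, and let $\chi=\mathbf 1[H_{a(t+1)}(z_{t'})=0]$. Then $Y_{t+1}=Y_{t'}\chi$, and $t'$ is on the path to $t$. By Lemma 3.1(i),
$$\Phi_{t+1}=\mathbb E[Y_{t'}\chi\Lambda_{t+1}]\ge\mathbb E[Y_t\chi\Lambda_{t+1}]\ge\mathbb E[Y_t\Lambda_t\chi\Lambda_{t+1}].$$
Therefore
$$\Phi_t-\Phi_{t+1}\le\mathbb E\big[Y_t\Lambda_t(1-\chi\Lambda_{t+1})\big].$$

A partial sum in $\mathcal F_t$ can be nonzero only if the preceding partial sum or the new coordinate of $u_t$ is nonzero. Chaining these inequalities gives $\operatorname{wt}(u_{t+1})\preceq_2w\operatorname{wt}(u_t)$. Since $h_{t'}\preceq_1h_t$ and $\operatorname{wt}(u_t)\preceq_1h_t$, we get
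$$h_{t+1}=h_{t'}+\operatorname{wt}(u_{t+1})\preceq_2(w+1)h_t.$$
By Lemma 3.1(i) we have $0\preceq_{3d}(1-\chi)(1-\Lambda_{t+1})$. Together with Lemma 3.1(ii), this gives
$$1-\chi\Lambda_{t+1}\ \preceq_{3d}\ (1-\chi)+(1-\Lambda_{t+1})\ \preceq_{2d}\ dh_{t'}+2dh_{t+1}\ \preceq_2\ Ch_t.$$
Multiplying by $\Lambda_t$ and using Lemma 3.1(iii), we obtain $\Lambda_t(1-\chi\Lambda_{t+1})\preceq_{5d}C\beta^2h_t$. Now apply (8) with $Z=Y_t$. □

**Lemma 4.2** *Let $t'$ be an inner node, and put $D=4dWq\beta$. Then*
$$\sum_{t:\,\hat t=t'}R_t\ \le\ DR_{t'}+2W\sum_{t:\,\hat t=t'}(\Phi_{t'}-\Phi_t).$$

**Proof:** Let $t$ be a child of $t'$. We use (8) at node $t$. By Lemma 3.1(i) and (ii),
$$\mathbb E[Y_t(1-\Lambda_t)]=\mathbb E[Y_t(1-\Lambda_{t'})]+\mathbb E[Y_t\Lambda_{t'}]-\Phi_t\le2d\,\mathbb E[Y_th_{t'}]+\Phi_{t'}-\Phi_t.$$
By Lemma 3.1(iv), $R_t$ is at most $2W$ times the left-hand side.

The children of $t'$ carry every seed exactly once, so the sum of their functions $Y_t$ is $qY_{t'}\kappa(z_{t'})$. Lemma 3.1(iii) and (8) at node $t'$ give
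$$\sum_{t:\,\hat t=t'}\mathbb E[Y_th_{t'}]=q\,\mathbb E\big[Y_{t'}\kappa(z_{t'})h_{t'}\big]\le q\beta R_{t'}.$$
Summing over the children proves the lemma. □

**Theorem 4.3** *Every locally nonnegative $\rho$ satisfies*
$$\mathbb E_\rho\big[\mathbf 1[f=0]-\Lambda_0\big]\ge-O(1/p).$$

**Proof:** Let $R^{(m)}$ be the sum of the $R_t$ over the nodes at depth $m$, and let $R$ be their sum over all nodes. By Lemma 4.1 and the second property of the preorder, $\Phi_{\hat t}-\Phi_t$ is at most $C\beta^2$ times the sum of the $R_{t''}$ over the subtree of $\hat t$. Subtrees rooted at the same depth are disjoint. Hence Lemma 4.2 gives
$$R^{(m+1)}\le DR^{(m)}+2WCq\beta^2R .$$
Since $q\beta=d^{\,d-K}p^K$, we have $1\le D=O(p^K)$. Iterating from $R^{(0)}\le w$ and summing over $m$, we get
$$R\le(\ell+1)D^\ell\big(w+2\ell WCq\beta^2R\big).$$
By (5),
$$D^\ell q\beta^2=O\big(p^{K\ell+2K-d}\big)=O(1/p).$$
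So for large $p$ the coefficient of $R$ on the right is at most $\frac12$, and $R=O(D^\ell)$. Summing Lemma 4.1 over all $t$ now yields
$$\mathbb E[\Lambda_0]-\Phi_T=\Phi_0-\Phi_T\le C\beta^2R=O(1/p).$$

Finally, $f$ is a coordinate of $z_T$. By Lemma 3.1(i) and (iii),
$$\Lambda_T\ \preceq_{4d}\ \mathbf 1[f=0]+\Lambda_Th_T\ \preceq_{4d}\ \mathbf 1[f=0]+\beta^2W.$$
Using (8) at node $T$ we obtain $\Phi_T\le\mathbb E[\Lambda_T]\le\mathbb E\big[\mathbf 1[f=0]\big]+\beta^2W$. The theorem follows. □

**Corollary 4.4** *In problem $0$ every primal feasible $x$ has $e^Tx\ge(1-O(1/p))\,n$. In problem $1$ every dual feasible $s$ has $e^Ts\ge n-N$.*

**Proof:** The first statement follows from (7), Theorem 4.3 and $\bar g\le1/p$.

In problem $1$, the formula in (7) gives $\omega=1$ for the uniform distribution and $\omega=-\bar g\le0$ for the unit mass at $u=0$. Some convex combination of these two distributions has $\omega=0$. It gives a primal feasible $x^*$ with $e^Tx^*=N$. By (3), $0\le(x^*)^Ts=N+e^Ts-n$. □

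## 5 Expressions of small depth do not distinguish the problems

### 5.1 Choice of the bases

**Lemma 5.1** *The matrices $G_1,\dots,G_T$ can be chosen so that the following holds. Take at most $k$ views, a time $t\in\{1,\dots,T\}$ outside their supports, and any $u,u'\in V$. Then there is a $u''\in V$ such that, for each of these views $\lambda$,*
$$\lambda_{t'}(u'')=\lambda_{t'}(u)\ \text{ for }t'<t,\qquad \lambda_{t'}(u'')=\lambda_{t'}(u')\ \text{ for }t'>t.$$

**Proof:** Let $U^-$ be the space of forms spanned by the components of the parts at times before $t$. Define $U^+$ likewise for the times after $t$. Suppose that $U^-\cap U^+=\{0\}$. Then evaluation at $u$ on $U^-$ and evaluation at $u'$ on $U^+$ extend to one linear functional on the dual space of $V$. This functional is evaluation at a vector $u''$, as required.

Choose the $G_t$ independently and uniformly among the invertible matrices. Fix the views and the time $t$, and condition on all matrices except $G_t$. This fixes the coefficient matrices of all the parts. So $U^-$ is given by a fixed space of row vectors acting on $u_{t-1}$, and $U^+$ by a fixed space of row vectors acting on $u_t=G_tu_{t-1}$.

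A nonzero common element requires $\varphi^-=\varphi^+G_t$ for nonzero row vectors $\varphi^-,\varphi^+$ in these two spaces. For each pair this has probability $1/(p^w-1)$. The dimensions of the two spaces add up to at most $k(\ell+2)(\ell+5)d$, so there are at most $q^{k(\ell+2)(\ell+5)}$ pairs. There are $O(q^{k(\ell+5)+\ell})$ choices of the views and of $t$. As $p^w=q^{k(\ell+5)^2}$, the total probability of failure is
$$O\big(q^{\,\ell-2k(\ell+5)}\big),$$
which is less than $1$ for large $p$. □

From now on the $G_t$ are as in Lemma 5.1.

### 5.2 Comparison of the two problems

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathcal L^\perp$, and put
$$M_\sigma=\begin{pmatrix}\Pi+(n-N)\,g^\sigma(g^\sigma)^T&-g^\sigma e^T\\ -e\,(g^\sigma)^T&I\end{pmatrix}.$$
This is the matrix of the quadratic function $\|\Pi z\|^2+\|z'-((g^\sigma)^Tz)e\|^2$ of $(z,z')$. So its null space is $\mathcal N_\sigma$.

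For $u\in V$, let $\pi_u$ be the permutation of the $n$ indices that sends $(\lambda,c)$ to $(\lambda,c+\lambda(u))$ and fixes the last $n-N$ indices. It corresponds to translating $\rho$ by $u$, so it preserves $\mathcal L$. Hence, on the first $N$ indices,

$$\Pi_{\pi_ui,\,\pi_uj}=\Pi_{ij}.\tag{9}$$

**Theorem 5.2** *Let $\nu=k(\ell+2)+1$, and suppose that*
$$2\nu(\ell+2)(J+1)\,r<T.$$
*For every $b^0\in\mathbb R^n$ with at most $J$ nonzero entries there is a $b^1\in\mathbb R^n$ such that every scalar expression of order $k$ and depth at most $r$ has the same value over $(M_0,b^0)$ and over $(M_1,b^1)$.*

**Proof:** Call a view $\lambda$ *anchored* if it is an input or output view, or if $b^0_{\lambda,c}\ne0$ for some $c$. The union of the supports of the anchored views contains $0$ and $T$, and has at most $J(\ell+2)+2$ elements. So two consecutive elements $t_-<t_+$ of this union satisfy
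$$t_+-t_-\ge\frac{T}{(\ell+2)(J+1)}>2\nu r.$$

Fix $u^*\in V$ with $f(u^*)=1$, and put $c_\lambda=\sum_{t\ge t_+}\lambda_t(u^*)$. For an anchored view $\lambda$ we have $c_\lambda\in\lambda(V)$. Indeed, we may assume $r\ge1$, since a scalar expression of depth $0$ is constant. Then Lemma 5.1, applied to $\lambda$ at time $t_-+1$ with the vectors $0$ and $u^*$, gives a vector $u''$ with $\lambda(u'')=c_\lambda$.

Define $b^1_{\lambda,\,c+c_\lambda}=b^0_{\lambda,c}$ for the anchored views, and let $b^1$ agree with $b^0$ elsewhere. We have $c_\lambda=0$ for an input view and $c_\lambda=1$ for the output view. So also $g^1_{\lambda,\,c+c_\lambda}=g^0_{\lambda,c}$ for all anchored views.

Let $\mathbf i$ be an assignment of indices to some of the $k$ symbols. For $0\le m\le r$, call $u\in V$ *$m$-admissible* for $\mathbf i$ if every view $\lambda$ that occurs in $\mathbf i$ satisfies
$$\lambda_t(u)=0\ \text{ for }t\le t_-+m\nu,\qquad \lambda_t(u)=\lambda_t(u^*)\ \text{ for }t\ge t_+-m\nu.$$
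Write $E^\sigma$ for the value of an expression $E$ over $(M_\sigma,b^\sigma)$. We claim that

$$E^0(\mathbf i)=E^1(\pi_u\mathbf i)\tag{10}$$

whenever $E$ has depth at most $m$, the assignment $\mathbf i$ covers the free symbols of $E$, and $u$ is $m$-admissible for $\mathbf i$. The theorem is the case $m=r$ with the empty assignment. We prove (10) by induction on the structure of $E$.

*Rule 1.* The support of an anchored view contains no time strictly between $t_-$ and $t_+$. So $\lambda(u)=c_\lambda$ for every anchored view that occurs in $\mathbf i$. On the views that are not anchored, the vectors $g^\sigma$ and $b^\sigma$ vanish. Hence the entries of $g^0$ and $b^0$ at an index $i$ of $\mathbf i$ equal those of $g^1$ and $b^1$ at $\pi_ui$. Together with (9), this proves (10) for the entries of $M_\sigma$ and $b^\sigma$. It holds for the entries of $I$ because $\pi_u$ is a permutation.

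*Rule 2.* This case is immediate.

*Rule 3.* Let $E=\sum_jE'$, so that $m\ge1$. We may remove the summation symbol from the assignment. Then at most $k-1$ views occur in $\mathbf i$.

If $j$ is one of the last $n-N$ indices, the induction hypothesis with the same $u$ gives $E'^{\,0}(\mathbf i,j)=E'^{\,1}(\pi_u\mathbf i,j)$. We group the other indices by their view.

Fix a view $\lambda$. The supports of $\lambda$ and of the views in $\mathbf i$ contain fewer than $\nu$ times in all. So there are times $t'<t''$ outside these supports with
$$t_-+(m-1)\nu<t'\le t_-+m\nu,\qquad t_+-m\nu\le t''<t_+-(m-1)\nu.$$
Apply Lemma 5.1 to these at most $k$ views, first at $t''$ and then at $t'$. We obtain a vector $u'$ on which their parts take the same values

- as on $0$, at times before $t'$;
- as on $u$, at times between $t'$ and $t''$;
- as on $u^*$, at times after $t''$.

As $u$ is $m$-admissible, every part of every view in $\mathbf i$ has the same value on $u'$ as on $u$. So $\pi_{u'}\mathbf i=\pi_u\mathbf i$. Moreover, $u'$ is $(m-1)$-admissible for $(\mathbf i,(\lambda,c))$, for every $c$. The induction hypothesis gives
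$$\sum_{c\in\lambda(V)}E'^{\,0}\big(\mathbf i,(\lambda,c)\big)=\sum_{c\in\lambda(V)}E'^{\,1}\big(\pi_u\mathbf i,(\lambda,c+\lambda(u'))\big)=\sum_{c\in\lambda(V)}E'^{\,1}\big(\pi_u\mathbf i,(\lambda,c)\big).$$
Summing over $\lambda$ completes the proof of (10). □

## 6 Iteration bounds

### 6.1 The general bound

**Theorem 6.1** *Fix $k\ge3$, $\gamma\in(0,\frac12)$ and $\theta\in(0,1)$. For every sufficiently large $n$ there is a problem (1), with $n$ variables and an integer matrix $A$, that has the following property. Let $b$ be any vector with at most $J$ nonzero entries. Let $(x,s)$ be a feasible pair defined over $(P,b)$ by expressions of order $k$ and depth at most $r$. If*
$$(J+1)(r+1)\le n^{1/2-\gamma},$$
*then $x^Ts\ge(1-\theta)n$.*

**Proof:** Choose $\ell$ such that $\ell/(2\ell+10)>\frac12-\gamma$. By (6), $N\le c_0q^{2\ell+10}$ for a constant $c_0$. Let $p$ be the largest prime with $c_0p^{d(2\ell+10)}\le\theta n/2$. By Bertrand's postulate,
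$$N\le\theta n/2,\qquad T\ge q^\ell=\Omega\big(n^{\ell/(2\ell+10)}\big),$$
and $p$ tends to infinity with $n$. We show that problem $0$ has the stated property.

Let $P_\sigma$ be the orthogonal projection onto $\mathcal N_\sigma$. Take a polynomial of degree at most $2n$ that equals $1$ at $0$ and vanishes at all nonzero eigenvalues of $M_0$ and $M_1$. It maps $M_\sigma$ to $P_\sigma$ for both values of $\sigma$. So the entries of $P_\sigma$ are given over $M_\sigma$ by one expression of order $3$ and depth $O(\log n)$, the same for both $\sigma$. For a repeated symbol we use $P_{ii}=\sum_jI_{ij}P_{ij}$.

By substitution, an expression of depth at most $r+2$ over $P_\sigma$ becomes an expression of the same order and depth $r+O(\log n)$ over $M_\sigma$. For large $n$ this depth satisfies the hypothesis of Theorem 5.2, because
$$(J+1)\big(r+O(\log n)\big)=O\big(n^{1/2-\gamma}\log n\big)=o(T).$$
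Hence there is a vector $b^1$ such that all scalar expressions of order $k$ and depth at most $r+2$ have the same value over $(P_0,b)$ and over $(P_1,b^1)$.

Evaluate the expressions for $x$ and $s$ over $(P_1,b^1)$, and call the results $x'$ and $s'$. The scalars
$$\|(I-P)(x-e)\|^2,\qquad \|P(s-e)\|^2,\qquad \sum_i\mathbf 1[\min(x_i,s_i)<0],\qquad e^Ts$$
are given by expressions of depth at most $r+2$. By (2), the pair $(x',s')$ is therefore feasible for problem $1$, and $e^Ts'=e^Ts$. For large $n$, Corollary 4.4 gives
$$e^Tx\ge(1-\theta/2)\,n,\qquad e^Ts=e^Ts'\ge n-N\ge(1-\theta/2)\,n.$$
The theorem now follows from (3). □

**Theorem 6.2** *Fix $\gamma\in(0,\frac12)$ and $\theta\in(0,1)$. For every sufficiently large $n$ there is a problem (1) with $n$ variables on which every feasible pair available after at most $n^{1/2-\gamma}$ rounds has $x^Ts\ge(1-\theta)n$. On the other hand, every problem (1) has a feasible pair with $x^Ts<(1-\theta)n$ that is available after $O(\sqrt n)$ rounds.*

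**Proof:** For the first statement, combine Lemma 2.4 with Theorem 6.1 for $k=3$, $J=0$ and $\gamma/2$ in place of $\gamma$.

For the second, the primal-dual method with full Newton steps, started at $x=s=e$, reaches a feasible pair with gap at most $\varepsilon$ in $O(\sqrt n\log\frac n\varepsilon)$ iterations [22]. By Lemma 2.2(i), each iteration takes one round. Take $\varepsilon=(1-\theta)n/2$. □

### 6.2 Application to kernel functions

An inner iteration of the generic algorithm of [4] solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v),\qquad v=\sqrt{xs/\mu},\tag{11}$$

and moves along the solution. A kernel function $\psi$ gives $\Psi(v)=\sum_i\psi(v_i)$.

**Corollary 6.3** *On the problem of Theorem 6.2, start at $x=s=e$ and take steps along (11) that keep $x$ and $s$ positive. In each iteration let $\mu>0$ and the primal and dual step sizes be arbitrary. Let $\Psi$ be any differentiable function that is invariant under permutations of the coordinates; it may also change in each iteration. Then $x^Ts\ge(1-\theta)n$ throughout the first $n^{1/2-\gamma}$ iterations.*

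**Proof:** By invariance, $v_i=v_j$ implies $\partial_i\Psi(v)=\partial_j\Psi(v)$. So the right-hand side in (11) is a coordinatewise function of the current $x$ and $s$. By Lemma 2.2(i) and induction, the $r$-th iterate is feasible and is available after $r$ rounds. Apply Theorem 6.2. □

**Remark 6.4** The algorithm of [4] stops when $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. Suppose that $\Psi(v)\le\tau$ bounds $\|v\|$ by a polynomial in $n$, as it does for the seven kernel functions of [4] with $\tau=O(n)$. For a suitable inverse polynomial $\varepsilon$, the final gap $\mu\|v\|^2$ is then below $n/2$, while $\log\frac n\varepsilon=O(\log n)$. So Corollary 6.3 rules out every bound $O(n^{1/2-\gamma}\log\frac n\varepsilon)$ with $\gamma>0$. This holds for large and for small updates, and also when the kernel function depends on $n$ or on the problem.

## 7 Concluding Remarks

For methods built from entrywise functions and matrix algebra as in Definition 2.1, a constant reduction of the duality gap takes between $n^{1/2-o(1)}$ and $O(\sqrt n)$ rounds in the worst case. A method with a smaller exponent must therefore leave this class. By Theorem 6.1 it is not enough to run $n^{O(1)}$ such computations side by side, indexed by tuples of variables, or to single out $n^{o(1)}$ variables.

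Some restriction of this kind is needed. If a vector with distinct entries were available, then every vector would be available one round later. A comparable depth bound for all polynomial-size Boolean circuits would place a polynomial-time task outside NC, which is not known to be possible.

Three questions remain. The first is whether the factor $n^{o(1)}$ can be removed. The second is whether the factor $\log\frac n\varepsilon$ is also necessary in this model when it is as large as a power of $n$. The third is whether the lower bound extends to natural randomized methods, such as those that sample coordinates or estimate leverage scores by sketching.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16:400–417, 2005.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

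[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. STOC*, 2022. arXiv:2201.02186.

[4] Y.Q. Bai, M. El ghami, and C. Roos. A comparative study of new barrier functions for primal-dual interior-point algorithms in linear optimization. Preprint, Delft University of Technology, 2003. Journal version, with "kernel functions" in the title: *SIAM J. Optim.*, 15:101–128, 2004.

[5] C. Berkholz and J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In *Proc. LICS*, 2016.

[6] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *Proc. NeurIPS*, 2019. arXiv:1906.10655.

[7] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

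[8] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

[9] U. Feige and J. Kilian. Making games short. In *Proc. STOC*, 1997.

[10] M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. In *Proc. ICALP*, 2001.

[11] F. Geerts and J.L. Reutter. Expressiveness and approximation properties of graph neural networks. In *Proc. ICLR*, 2022.

[12] S. Goldwasser, Y.T. Kalai, and G.N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 62(4), 2015.

[13] M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. In *Proc. ESA*, 2014.

[14] L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 129:1–19, 1996.

[15] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

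[16] Y.T. Lee and A. Sidford. Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In *Proc. FOCS*, 2014.

[17] M. Lichter, I. Ponomarenko, and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. In *Proc. LICS*, 2019.

[18] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2:575–601, 1992.

[19] J. Peng, C. Roos, and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, 93:129–171, 2002.

[20] C. Qian, D. Chételat, and C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. In *Proc. AISTATS*, 2024.

[21] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40:59–93, 1988.

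[22] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization. An Interior-Point Approach.* Wiley, Chichester, 1997.

[23] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

[24] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[25] P.M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 73:291–341, 1996.
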